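# Limits of Cramér-Type Formulas for Controlled I.I.D. Processes, with an Application to Testing Four Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shimkin gave finite formulas for two problems of sequential sampling from several i.i.d. sources: the fastest decay rate of the probability that the sample mean lies in a convex set, and the best error exponent for two hypotheses. He left open non-convex sets and multiple hypotheses. We ask how far finite formulas can be extended, defining the rate of a set through its shrinking neighborhoods. For the first problem the answer depends sharply on the dimension. On the line, a finite formula exists for unions of any fixed number of intervals, provided the moment generating functions are finite and have such formulas. In the plane none exists: for four fixed sources and the dilates of one polygonal set, we compute the rate exactly and find that it oscillates infinitely often. For the second problem we show that no finite formula exists with four or more hypotheses, already for seven experiments with finitely many outcomes. Both negative results hold in every o-minimal structure on the real field. The case of three hypotheses remains open.

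## 1 Introduction

The theorems of Cramér and Chernoff reduce a limit over ever longer samples to an optimization over finitely many real variables. Shimkin [11] extended this reduction to *controlled* i.i.d. processes, where the source of each sample is chosen after the earlier samples are seen. For a convex set $\Gamma$, he showed that the fastest achievable decay rate of $P\{\overline X_n\in\Gamma\}$ is, up to the usual boundary effects,

$$\max_u\inf_{x\in\Gamma}\Lambda_u^*(x). \tag{1.1}$$

Here $\Lambda_u^*$ is the rate function of source $u$. He deduced that the best error exponent for two hypotheses is the largest Chernoff information of a single experiment. He posed the corresponding problems for non-convex sets and for more than two hypotheses.

Later work provides bounds and limiting expressions. Nitinawarat, Atia and Veeravalli [10] gave a finite formula for the multiple-hypothesis exponent under open-loop sampling. For causal sampling they obtained upper and lower bounds, and showed that feedback can help. In the related problem of best-arm identification, Komiyama, Tsuchiya and Honda [8] expressed the minimax rate as a limit of optimization problems of growing dimension. These results do not tell us whether an expression of fixed size, like (1.1), remains to be found.

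We take a *finite formula* to be any expression built from arithmetic, exponentials, logarithms and finitely many quantifiers over real variables. Nested finite-dimensional optimizations are therefore allowed. The formula may depend arbitrarily on the size of the problem, but not on its numerical data.

Our results are as follows.

- For scalar sources whose log moment generating functions are finite and have finite formulas, the optimal rate of a union of at most $m$ intervals has a finite formula (Theorem 4.1).
- In dimension two this fails. For four sources with at most two atoms each, and a union of three half-lines, the optimal rate is an explicit function of the scale of the set with infinitely many oscillations (Theorem 5.1).
- With four or more hypotheses and seven experiments, the optimal error exponent crosses a level arbitrarily often along algebraic curves of one fixed form. Hence it has no finite formula (Theorem 6.1).

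The last two results also exclude formulas that use, for example, the Gaussian distribution function or analytic functions restricted to compact boxes.

Statements of this kind have precedents in other fields. Agarwal [1] excluded a class of finite-letter formulas for channels with memory by means of uncomputability. O-minimality is used in [16] to study exact expressions for a channel capacity. Gao, Ji and Liu [6] show that sets of quantum correlations are not semialgebraic by intersecting them with a curve. Li [9] showed that formulas with auxiliary random variables of unbounded cardinality are far more expressive; our results do not concern these. The deterministic game of Section 6 is a weak approachability game in the sense of Vieille [14]. The pinwheel shape behind both examples is borrowed from Tartar's configuration in separate convexity [13].

Throughout, $\Gamma^\delta$ is the open $\delta$-neighborhood of $\Gamma$, and $\operatorname{conv}$ denotes the convex hull. Terms $O(1)$ are bounded independently of the sample size $n$.

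## 2 The Model and Its Optimal Rate

Let $\{P_u:u\in\mathcal U\}$ be finitely many distributions on $\mathbb R^d$. As in [11], we assume that

$$\Lambda_u(\lambda)=\log E_ue^{\langle\lambda,X\rangle}$$

is finite everywhere. A policy $\pi$ selects $u_k\in\mathcal U$ as a possibly randomized function of the past, and $X_k$ is then drawn from $P_{u_k}$. Put $S_k=X_1+\dots+X_k$ and $\overline X_n=S_n/n$. For a nonempty closed set $\Gamma$, define

$$R(\Gamma)=\lim_{\delta\downarrow0}\ \liminf_{n\to\infty}\ -\frac1n\log\inf_\pi\mathbb P^\pi\{\overline X_n\in\Gamma^\delta\}. \tag{2.1}$$

The policy may depend on $n$. The neighborhoods remove the usual gap between interior and closure. For convex $\Gamma$, Theorem 5.1 of [11] and Cramér's theorem show that $R(\Gamma)$ equals (1.1).

## 3 Preliminaries

A function *has a finite formula* if its graph is first-order definable, with real constants, in $(\mathbb R,+,\cdot,<,\exp)$. This class is closed under composition, and under suprema and infima over definable sets. It contains the usual single-letter expressions with auxiliary variables of bounded cardinality.

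An expansion of the real field is *o-minimal* if each definable subset of $\mathbb R$ is a finite union of points and intervals. Call a function *tame* if it is definable in some o-minimal expansion. By Wilkie's theorem [15], every function with a finite formula is tame. Tameness persists if we adjoin restricted analytic functions and antiderivatives of continuous definable functions of one variable [12].

We use two properties of o-minimal structures ([5], Chapter 3).

*Uniform finiteness.* In a definable family of subsets of $\mathbb R$, the number of connected components is bounded.

*Cell decomposition.* Let $\Sigma\subset\mathbb R^k\times\mathbb R$ be definable, with finite fibers over $\mathbb R^k$. Its projection can be partitioned into finitely many definable cells, over each of which $\Sigma$ is a finite disjoint union of graphs of continuous definable functions. Fixing an initial segment of the coordinates of a cell leaves a connected or empty set.

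We also need a standard consequence of dynamic programming. Put

$$G(p)=\max_u\{-\Lambda_u(-p)\},\qquad g_\ell(x)=\ell\min\{\operatorname{dist}(x,\Gamma),1\}.$$

Let $U_\ell$ be the unique Lipschitz viscosity solution [3] on $[0,1]\times\mathbb R^d$ of

$$\partial_tU=G(\nabla U),\qquad U(0,\cdot)=g_\ell. \tag{3.1}$$

**Lemma 3.1** *We have $R(\Gamma)=\sup_{\ell>0}U_\ell(1,0)$. The value of (2.1) is unchanged if $\liminf$ is replaced by $\limsup$.*

*Proof:* Define

$$T_nf(x)=\max_u\Big\{-\frac1n\log E_u\,e^{-nf(x+X/n)}\Big\}.$$

Backward induction gives

$$\inf_\pi E^\pi e^{-ng_\ell(\overline X_n)}=\exp\{-n(T_n^ng_\ell)(0)\}.$$

The operator $T_n$ is monotone and commutes with translations and with the addition of constants. Also $|T_ng_\ell-g_\ell|=O(1/n)$, so the iterates are uniformly Lipschitz in space and rescaled time. If $\phi$ has bounded first and second derivatives, dominated convergence gives $n(T_n\phi-\phi)\to G(\nabla\phi)$ uniformly. Monotone, stable and consistent schemes converge to the viscosity solution [2], so $(T_n^ng_\ell)(0)\to U_\ell(1,0)$.

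For $\delta<1$,

$$e^{-n\ell\delta}\mathbf 1_{\Gamma^\delta}\le e^{-ng_\ell}\le\mathbf 1_{\Gamma^\delta}+e^{-n\ell\delta}.$$

The first inequality gives $R(\Gamma)\ge\sup_\ell U_\ell(1,0)$. If this supremum is finite, choose $\ell$ so that $\ell\delta$ exceeds it. The second inequality then gives the reverse bound, with $\limsup$ in place of $\liminf$. $\square$

## 4 Non-Convex Sets – The Scalar Case

**Theorem 4.1** *Let $d=1$, and fix $m$ and $\mathcal U$. Suppose that the sources depend on a finite-dimensional parameter $\theta$, and that each $\Lambda_u$ is finite and has a finite formula in $(\theta,\lambda)$. Let $\Gamma$ range over the nonempty unions of at most $m$ closed intervals, possibly unbounded. Then $R(\Gamma)$ has a finite formula in $\theta$ and the endpoints of $\Gamma$.*

This covers Gaussian sources, Poisson sources, and sources with a bounded number of atoms. The proof shows that the solution of (3.1) creates new waves at only a bounded number of points.

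By uniform finiteness there is an $N$, independent of $\theta$, such that at most $N$ *break points* cut $\mathbb R$ into intervals on each of which $G$ equals one of the smooth concave functions $-\Lambda_u(-p)$. Let $\partial G(p)$ be the closed interval between the two one-sided derivatives of $G$ at $p$. Define the cone

$$\Phi=\{(t,\,-ts,\,t(G(p)-ps)):\ t\ge0,\ |p|\le\ell,\ s\in\partial G(p)\}.$$

The function $g_\ell$ is piecewise linear, with at most $4m$ corners. Each of its pieces $px+c$ determines an *initial plane*, namely the graph of $px+c+tG(p)$.

**Proposition 4.1** *There is a number $k=k(m,N)$ such that the graph of $U_\ell$ is contained in the union of the initial planes and $k$ translates of $\Phi$.*

*Proof:* We first replace $G$ by its linear interpolation on a finite grid in $[-\ell,\ell]$. The grid contains $0$, $\pm\ell$ and all break points in this interval. The interpolation is still concave between break points.

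*Step 1: front tracking.* For piecewise linear data and Hamiltonian, the viscosity solution is given by the following construction [4], [7]. The solution is affine on *strips*, which are separated by moving *fronts*. The *state* of a strip is the value of $\partial_xU$ on it.

A front with left state $a$ and right state $b$ has speed $-(G(b)-G(a))/(b-a)$. It is an *up* front if $a<b$, and then $G$ lies weakly below its chord between the two states. It is a *down* front if $a>b$, and then $G$ lies weakly above that chord.

A jump from $a$ to $b$ is resolved into a fan of fronts. The states of the fan are the vertices of the concave envelope of $G$ on $[a,b]$ if $a<b$, and of the convex envelope on $[b,a]$ if $a>b$. The intermediate states of a down fan must be break points.

We first resolve the corners of $g_\ell$. Afterwards, whenever two adjacent fronts are at the same position and the left one is at least as fast, we replace them by the fan joining their outer states. Simultaneous interactions are processed in pairs.

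Two interacting fronts of the same kind produce a single front. Indeed, for two up fronts the speed condition says that their chords form a convex broken line. This line lies above $G$ and below the new chord. The case of down fronts is symmetric. An interaction of opposite kinds reduces the total variation of the states by at least the smallest grid spacing. Hence there are finitely many interactions.

Call an interaction an *emission* if it produces at least two fronts. Every emission involves one incoming front of each kind.

*Step 2: the number of emissions is bounded in terms of $m$ and $N$.* A *run* is a maximal sequence of consecutive fronts of one kind. There are initially at most $4m$ runs, and their number never increases. Call a period in which it stays constant an *epoch*. During an epoch the runs keep their identity, and the interval of states spanned by each run can only shrink.

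Call a state *inner* if it lies between two down fronts. An inner state is an initial slope, or is created in a down fan, or becomes inner when an up run disappears. The last event ends an epoch and contributes at most one value. Thus inner states take at most $N+3+4m$ values over the whole evolution.

Consider an emission of down fronts that does not end an epoch. It replaces a down front spanning an interval $I$ by a fan spanning some $I'\subset I$. The two intervals share an endpoint $w$, and the discarded endpoint of $I$ was an extreme state of the run. Choose an intermediate state $\xi$ of the fan; it is a break point. Label the emission by its epoch, its run, $\xi$, and one more entry. That entry is $w$ if $w$ is inner. Otherwise the incoming front was the whole run, and the entry is a special symbol.

No label occurs twice. If it did, the shrinking of the run would place the later interval $I$ inside the earlier interval $I'$, with $\xi$ in its interior. Since $\xi$ is a vertex of the convex envelope on the earlier $I'$, the value $G(\xi)$ would lie strictly below the chord over the later $I$. This is impossible for a down front.

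The number of down emissions is therefore bounded in terms of $m$ and $N$. Each of them, and each initial corner, creates at most $N+1$ down fronts. No other interaction increases the number of down fronts, and each up emission destroys one. So the number of up emissions is bounded as well.

*Step 3: location of the strips.* By the chord conditions, the left boundary of a strip with state $p\in(-\ell,\ell)$ has speed at least $-\max\partial G(p)$. Its right boundary has speed at most $-\min\partial G(p)$. A strip born at $(t_0,x_0)$ therefore stays in the sector

$$x-x_0\in-(t-t_0)\,\partial G(p).$$

The graph over it lies in $z+\Phi$, where $z=(t_0,x_0,U(t_0,x_0))$.

If two strips merge, they carry the same affine function. Either its graph is an initial plane, or the same speed bounds keep the merged strip inside the union of the sectors that covered its parts. Strips are born only at initial corners and at emissions. This proves the proposition for the interpolated Hamiltonian, with $k$ independent of the grid.

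*Step 4: refining the grid.* Let the interpolations $G_i$ have mesh tending to zero. By the comparison principle their solutions converge uniformly to $U_\ell$. Speeds are uniformly bounded, so the $k$ translation vectors converge along a subsequence.

Finally, suppose that $p_i\to p$ and $s_i\to s$, with $s_i\in\partial G_i(p_i)$. Then $s\in\partial G(p)$, since the slopes of $G_i$ are averages of $G'$ over short intervals. The inclusion therefore passes to the limit. $\square$

*Proof of Theorem 4.1:* Include the endpoints of $\Gamma$ in $\theta$. For $z=(z_1,\dots,z_k)\in\mathbb R^{3k}$, let $\Sigma_{\theta,\ell,z}$ be the union of the initial planes and the sets $z_i+\Phi$, restricted to $0\le t\le1$. This is a definable family.

Its fibers over $(t,x)$ are finite. Indeed, for $t>0$ the fiber of $\Phi$ consists of the values of $p\mapsto px+tG(p)$ on the set $\{|p|\le\ell:-x/t\in\partial G(p)\}$. This set is a finite union of points and intervals, and the function is constant on each interval.

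Apply cell decomposition in the variables $(\theta,\ell,z,t,x)$. Choosing one graph over each cell gives finitely many definable functions $U^\sigma_{\theta,\ell,z}(t,x)$, indexed by the choice $\sigma$. For fixed $(\theta,\ell,z)$ the nonempty fibers of the cells are connected. Hence every continuous function on $[0,1]\times\mathbb R$ with graph in $\Sigma_{\theta,\ell,z}$ is one of these functions. By Proposition 4.1, $U_\ell=U^\sigma_{\theta,\ell,z}$ for some $z$ and $\sigma$.

The assertion that $U^\sigma_{\theta,\ell,z}$ is a Lipschitz viscosity solution of (3.1) is first-order. Besides the Lipschitz and initial conditions, it requires $q\le G(p)$ for every supergradient $(q,p)$ at times $0<t<1$, and $q\ge G(p)$ for every subgradient.

By uniqueness, $U_\ell(1,0)=c$ if and only if there are $z$ and $\sigma$ for which this assertion holds and $U^\sigma_{\theta,\ell,z}(1,0)=c$. Thus $U_\ell(1,0)$ has a finite formula in $(\theta,\ell)$. Lemma 3.1 completes the proof. $\square$

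*Remark:* The theorem establishes that a formula exists. The one produced by the proof is not meant for computation.

## 5 Non-Convex Sets – The Planar Case

In the plane, the controller can drive the sample path around a loop. The optimal rate then records where on the loop the path is when time runs out.

Let $d_1=(1,0)$, $d_2=(0,1)$ and $d_3=(-1,-1)$, with indices read cyclically. Take an idle source $P_*=\delta_0$ and three coins,

$$P_1=\tfrac13\delta_{d_1}+\tfrac23\delta_{d_2},\qquad P_2=\tfrac12\delta_{d_2}+\tfrac12\delta_{d_3},\qquad P_3=\tfrac12\delta_{d_3}+\tfrac12\delta_{d_1}.$$

For $\varepsilon>0$, put $Q_1=\varepsilon d_1$, $Q_2=\varepsilon(d_1+d_2)$ and $Q_3=0$. *Ray $j$* is the half-line $\{Q_j-td_j:t\ge0\}$. It contains *side $j$* of the triangle, which runs from $Q_{j-1}$ to $Q_j$. Its tip $Q_j$ lies on ray $j+1$. Let $\Gamma_\varepsilon$ be the union of the three rays, so that $\Gamma_\varepsilon=\varepsilon\Gamma_1$.

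**Theorem 5.1** *Let $\omega(\varepsilon)$ be the Lebesgue measure of $\{t\in[0,1]:\lfloor t/\varepsilon\rfloor\equiv0\bmod3\}$. Then*

$$R(\Gamma_\varepsilon)=\log2+\omega(\varepsilon)\log\tfrac32. \tag{5.1}$$

*In particular, $\varepsilon\mapsto R(\Gamma_\varepsilon)$ is not tame, and so has no finite formula.*

*Proof:* Write $R_0$ for the right-hand side of (5.1). Let $\varphi$ be the path that starts at $0$ and circles the triangle, with velocity $d_j$ on side $j$. During $[0,1]$ it spends time $\omega(\varepsilon)$ on side 1.

*Upper bound on the probability.* Fix $0<\eta<\varepsilon$, and let step $k$ correspond to time $k/n$. Use source 3 during $[0,\eta)$. For $i\ge1$, use source $j\equiv i\bmod3$ during $[(i-1)\varepsilon+\eta,\ i\varepsilon+\eta)$. As soon as $S_k/n\notin\Gamma_\varepsilon^\delta$, switch permanently to the idle source. Then $\overline X_n\in\Gamma^\delta_\varepsilon$ only if the whole rescaled path stays in $\Gamma^\delta_\varepsilon$.

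Any uniform limit of such paths, as $n\to\infty$ and $\delta\to0$, lies in $\Gamma_\varepsilon$. While source $j$ is scheduled, its velocity lies in the segment $[d_j,d_{j+1}]$.

The only such limit is $\varphi$. Indeed, while source $j$ is scheduled, $\varphi$ lies on side $j$ or side $j+1$, away from $Q_{j-1}$ and $Q_{j+1}$. At each such point $x$, including $x=Q_j$, and for all small $t>0$, the segment $x+t[d_j,d_{j+1}]$ meets $\Gamma_\varepsilon$ only at the continuation of $\varphi$.

By the Arzelà–Ascoli theorem, for any $\zeta>0$ all these paths are within $\zeta$ of $\varphi$ once $\delta$ is small and $n$ is large. Cut $[0,1]$ at the times $i\varepsilon$ and $i\varepsilon+\eta$. On each piece the source is fixed and $\varphi'$ is one of its two atoms. All but $O(\zeta n)$ samples must equal the prescribed atom.

Outside a set of times of measure $O(\eta)$, the prescribed atom has probability $1/3$ on side 1 and $1/2$ on the other sides. Apply the binomial tail bound on each piece, and let $\zeta\to0$ and then $\eta\to0$. This gives $R(\Gamma_\varepsilon)\ge R_0$.

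*Lower bound on the probability.* Fix any policy. We change the law of the samples with the help of a marker on $n\Gamma_\varepsilon$, which starts at $0$ on ray 1. Suppose the marker is on ray $j$.

- If source $j$ or $j-1$ is chosen, set the sample equal to $d_j$. This is a *forward* step.
- If source $j+1$ is chosen, give its atoms equal probabilities, so that the mean is $-d_j/2$. This is a *backward* step.
- If the idle source is chosen, leave it unchanged.

Move the marker by the mean of the new law. If this would take it to or past the tip of its ray, put it at the tip and transfer it to the next ray. There are at most $1/\varepsilon$ transfers. Under the new law, $S_n$ therefore differs from the marker by $O(1)$ plus a martingale with bounded increments.

Define the cost of a step as the relative entropy of the new law with respect to the chosen source. A forward step on ray 1 costs at most $\log3$. A backward step on ray 1 costs $0$. Every other step costs one of $0$, $\frac12\log\frac98$, $\log\frac32$ and $\log2$. If there are $F$ forward and $B$ backward steps on ray 1, the total cost is thus at most

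$$n\log2+F\log\tfrac32-B\log2\ \le\ n\log2+(F-B/2)\log\tfrac32.$$

Up to $O(1)$, the quantity $F-B/2$ is the net progress of the marker on its visits to ray 1. The marker must advance $n\varepsilon$ steps on each ray in turn, and it advances at most one step at a time. Hence $F-B/2\le n\omega(\varepsilon)+O(1)$, and the total cost is at most $nR_0+O(1)$.

The log-likelihood ratio of the new law to the original one is the total cost plus another martingale with bounded increments. By Chebyshev's inequality, both martingales have magnitude at most $\delta n/2$ with new probability at least $1/2$. This holds for large $n$, uniformly in the policy. Therefore

$$\mathbb P^\pi\{\overline X_n\in\Gamma_\varepsilon^\delta\}\ge\tfrac12e^{-n(R_0+\delta)-O(1)},$$

which proves (5.1).

Finally, write $1/\varepsilon=3k+r$ with $k$ an integer and $0\le r<3$. Then

$$\omega(\varepsilon)=\tfrac13+\varepsilon\big(\min\{r,1\}-r/3\big).$$

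So $R(\Gamma_\varepsilon)$ attains its minimum exactly on the infinite discrete set $\{1/3,1/6,1/9,\dots\}$. This is impossible for a tame function. $\square$

*Remarks:*

1. The example embeds in every dimension $d\ge2$. Thus Theorem 4.1 extends to bounded-size unions of polyhedra in no higher dimension.

2. The empty interior of $\Gamma_\varepsilon$ is not the cause. By (2.1), the rates of its closed $\delta$-neighborhoods tend to $R(\Gamma_\varepsilon)$ as $\delta\to0$. Limits preserve definability, so these rates are not tame in $(\varepsilon,\delta)$ either.

## 6 Controlled Testing of Multiple Hypotheses

A *model* $f$ specifies the probability $f_i(l|u)>0$ of outcome $l$ in experiment $u$ under hypothesis $H_i$, for $1\le i\le J$. The hypotheses have equal prior probabilities. Let $P_n(f)$ be the least error probability after $n$ samples, over all causal sampling policies and decision rules. Let $\underline{\mathcal E}(f)$ and $\overline{\mathcal E}(f)$ be the lower and upper limits of $-\frac1n\log P_n(f)$.

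The previous example does not apply here, because the error event is dictated by the likelihoods and cannot be designed. The loop has to be built into the experiments.

We use seven experiments and the outcomes $1,\dots,J+3$. For $t>0$, define $f^t$ as follows. For all $u$ and $l\le3$, multiply $f_3(l|u)$ by $t$ and $f_4(l|u)$ by $1/t$. Then adjust $f_3(6|u)$ and $f_4(7|u)$ so that the probabilities again sum to one.

**Theorem 6.1** *Let $J\ge4$. For every integer $L\ge1$ there are a model $f$ with seven experiments and $J+3$ outcomes, a level $\mathcal E_0$, and numbers $t_0<t_1<\dots<t_{2L}$, such that $f^t$ is a model for $t_0\le t\le t_{2L}$ and*

$$\underline{\mathcal E}(f^{t_i})>\mathcal E_0\quad(i\text{ even}),\qquad\overline{\mathcal E}(f^{t_i})<\mathcal E_0\quad(i\text{ odd}).$$

*Consequently, on models of this size, no function between $\underline{\mathcal E}$ and $\overline{\mathcal E}$ is tame. In particular, the optimal error exponent has no finite formula.*

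We first construct a deterministic game with this oscillation, and then turn its moves into log-likelihoods.

### 6.1 A Staircase Game

For $x\in\mathbb R^3$, put $\alpha=x_1-x_3$ and $\beta=x_2-x_3$, and define

$$h_1=\beta-2\alpha,\qquad h_2=-\beta,\qquad h_3=x_1+x_2-5x_3,\qquad h_4=x_1+x_2+x_3.$$

Note that $h_3+h_4=2(\alpha+\beta)$. Let $\mu(x)$ be the second smallest of $h_1(x),\dots,h_4(x)$. The table lists the vectors we need; $e_1,e_2,e_3$ are the unit vectors.

| vector | $(\alpha,\beta)$ | $(h_1,h_2,h_3,h_4)$ |
|---|---|---|
| $e_1$ | $(1,0)$ | $(-2,0,1,1)$ |
| $e_2$ | $(0,1)$ | $(1,-1,1,1)$ |
| $e_3$ | $(-1,-1)$ | $(1,1,-5,1)$ |
| $e=(1,1,1)$ | $(0,0)$ | $(0,0,-3,3)$ |
| $w_1=(-4,-1,-1)$ | $(-3,0)$ | $(6,0,0,-6)$ |
| $w_2=(-2,-3,-1)$ | $(-1,-2)$ | $(0,2,0,-6)$ |

Put $b_1=0$, $b_2=e_1$ and $b_3=e_1+e_2$, and let $M$ be large in terms of $L$. There are seven actions, with sets of moves

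$$A_{(j,r)}=\{-b_j-re\pm Me_j\}\quad(j=1,2,3;\ r\in\{0,L\}),\qquad A_*=\{0,Mw_1,Mw_2\}.$$

At each step the controller picks an action $u$, and an adversary adds a vector from $A_u$ to the position. The controller maximizes $\mu$ of the final position. The value with $n$ steps left is given by

$$V_0=\mu,\qquad V_n(z)=\max_u\min_{c\in A_u}V_{n-1}(z+c).$$

All $V_n$ have the Lipschitz constant of $\mu$.

**Proposition 6.1** *If $M$ is large enough, there is a $\gamma>0$ such that:*

*(i) $V_n(nke)\ge-O(1)$ for $k=0,\dots,L$;*

*(ii) $V_n(n(k+\frac12)e)\le-\gamma n$ for $k=0,\dots,L-1$ and all large $n$.*

The idea is to follow the position divided by the number of steps left. The adversary can force this point down a spiral staircase around the direction $e$, by one unit of height per turn. The controller survives only if it arrives close to the origin.

*Proof of (i):* Define the staircase by $Y_{3i+j-1}=b_j+ie$, for $i\ge0$ and $j=1,2,3$. If $Y_{l-1}=b_j+ie$, then $Y_l=Y_{l-1}+e_j$.

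The controller plays in phases $l=3k,3k-1,\dots,1$. In phase $l$, with $Y_{l-1}=b_j+ie$ and $t$ steps left, it keeps the position in the form

$$tY_{l-1}+\rho e_j+O(1),\qquad\rho\ge0.$$

Initially this holds with $t=\rho=n$. To maintain it, the controller interleaves the actions $(j,0)$ and $(j,L)$ so that the running sum of $r-i$ stays in $[-L,L]$. This is possible because $0\le i\le L$. The adversary can then only change $\rho$ by $\pm M$.

The phase ends when $\rho<M$. The position is then $tY_{l-1}+O(1)$, which has the form required in the next phase, with $\rho=t$. After phase 1, or at once if $k=0$, the position is $O(1)$. From then on the controller plays $*$.

Whenever time runs out, the position is within $O(1)$ of a nonnegative multiple of some $e_j$, or of a nonnegative combination of $w_1$ and $w_2$. By the table, $\mu\ge0$ at all such points. $\square$

### 6.2 The Adversary's Bound

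Define the closed set

$$W=\Big\{y:\ \limsup_{n\to\infty}\frac1nV_n(ny)\ge0\Big\}.$$

To prove (ii), it suffices to show that $(k+\frac12)e\notin W$ for $k=0,\dots,L-1$.

**Lemma 6.1** *Let $y\in W$, and choose $c_u\in\operatorname{conv}A_u$ for each action $u$.*

*(a) There is a $c\in\operatorname{conv}\{c_u\}$ with $\mu(y+c)\ge0$.*

*(b) For every $\varepsilon>0$ there is a $c\in\operatorname{conv}\{c_u\}$ with $y+\varepsilon(y+c)\in W$.*

*Proof:* The adversary can answer the successive uses of $u$ so that the sum of its first $i$ answers is $ic_u+O(1)$. Doing so for $k$ steps gives

$$V_n(ny)\le V_{n-k}(ny+kc^{(n)})+O(1)$$

for some $c^{(n)}\in\operatorname{conv}\{c_u\}$. Take $k=n$ for (a), and $k=\lfloor n\varepsilon/(1+\varepsilon)\rfloor$ for (b). Pass to a subsequence along which $V_n(ny)/n$ tends to its upper limit and $c^{(n)}\to c$. Part (a) follows at once. In (b), the point $(ny+kc^{(n)})/(n-k)$ tends to $y+\varepsilon(y+c)$, and the common Lipschitz bound gives the claim. $\square$

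The next lemma uses the convexity argument behind Theorem 5.1 of [11].

**Lemma 6.2** *If $M$ is large enough, no point $y\in W$ with $\|y\|_\infty\le L+4$ lies in any of the sets*

$$\begin{aligned}
D_1&=\{\beta<0<\alpha\},\\
D_2&=\{\alpha>1,\ 0<\beta<2\alpha\},\\
D_3&=\{\alpha<\min(\beta,1)\}\cap\big(\{\beta>0\}\cup\{\beta=0,\ h_3<0\}\big),\\
D_4&=\{h_1<0,\ h_4<0\}.
\end{aligned}$$

*Proof:* Each of the following sets is convex and contained in $\{\mu<0\}$:

$$\begin{aligned}
C_1&=\{h_1<0,\ h_3+h_4<0\},\\
C_2&=\{h_1<0,\ h_2<0\},\\
C_3&=\{h_2<0,\ h_3+h_4<0\}\cup\{h_2=0,\ h_3<0,\ h_4<0\},\\
C_4&=D_4.
\end{aligned}$$

Let $y\in D_i$. By Lemma 6.1(a), it suffices to find a point of $C_i$ in $y+\operatorname{conv}A_u$ for every $u$.

For the action $(j,r)$ we use the point $y-b_j-re+\tau_je_j$, where $|\tau_j|\le M$. For $*$ we use $y+\tau_*w_1$, where $0\le\tau_*\le M$. With $\alpha,\beta$ evaluated at $y$, the $(\alpha,\beta)$-coordinates of these points are respectively

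$$(\alpha+\tau_1,\beta),\quad(\alpha-1,\beta+\tau_2),\quad(\alpha-1-\tau_3,\beta-1-\tau_3),\quad(\alpha-3\tau_*,\beta).$$

For large $M$ the following choices are admissible, and substitution shows that they give points of $C_i$.

| $i$ | $\tau_1$ | $\tau_2$ | $\tau_3$ | $\tau_*$ |
|---|---|---|---|---|
| 1 | $-\alpha$ | $-M$ | $\alpha-1$ | $\alpha/3$ |
| 2 | $0$ | $\alpha-1-\beta$ | $-M$ | $0$ |
| 3 | $-M$ | $(1-\alpha)/2-\beta$ | $(\alpha+2\beta)/3-1$ | $M$ |
| 4 | $0$ | $-M$ | $-M$ | $0$ |

Two cases need more than the coordinates $(\alpha,\beta)$. In row 3 with $\beta=0$, the first and last points lie in the second part of $C_3$. This is because $-Me_1$ makes $h_3$ and $h_4$ negative, while $Mw_1$ preserves $h_3$ and makes $h_4$ negative. In row 4, subtracting $re$ preserves $h_1$ and does not increase $h_4$, while $-Me_2$ and $-Me_3$ make both negative. $\square$

Put $\kappa=(L+2)/(M-1)$, and take $M$ so large that also $3L\kappa\le1/4$. The next lemma moves a point of $W$ down one step of the staircase, with almost no change in its offset along $e$.

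**Lemma 6.3** *Suppose that $b_j+\sigma_0e+e_j\in W$, where $-1<\sigma_0\le L$. For every $\rho_1\in[0,1)$ there is a $\sigma$ with $|\sigma-\sigma_0|\le\kappa$ and $b_j+\sigma e+\rho_1e_j\in W$.*

*Proof:* Consider the pairs $(\sigma,\rho)$ such that

$$\rho_1\le\rho\le1,\qquad|\sigma-\sigma_0|\le\kappa(1-\rho),\qquad y=b_j+\sigma e+\rho e_j\in W.$$

They form a nonempty compact set. Take a pair with minimal $\rho$, and suppose that $\rho>\rho_1$. We have $-2\le\sigma\le L+1$ and $\|y\|_\infty\le L+2$.

Define $F_1=-\beta$, $F_2=\alpha-1$ and $F_3=\beta-\alpha$. Then $F_j(y)=0$, and $F_j(b_i)\le0$ for every $i$. The linear part of $F_j$ vanishes on $e$ and $e_j$, and equals $\pm1$ on the other unit vectors. Choose the moves $c_u$ as follows.

- For $(j,r)$, take the move containing $-Me_j$.
- For $(i,r)$ with $i\ne j$, take the sign of $Me_i$ that increases $F_j$.
- For $*$, take $Mw_2$, $0$ or $Mw_1$, according as $j=1$, $2$ or $3$.

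The linear part of $F_j$, evaluated at $y+c_u$, is zero in the first case and at least $M$ in the second. In the third it equals $2M$, $1$ or $3M$.

By Lemma 6.1(b), for small $\varepsilon>0$ there is a probability vector $q$ such that

$$y'=y+\varepsilon\sum_uq_u(y+c_u)\in W.$$

Suppose that $q$ gives positive weight to an action other than $(j,0)$ and $(j,L)$. Then $F_j(y')>0$. We check that $y'\in D_j$ when $\varepsilon$ is small, contradicting Lemma 6.2.

For $j=1,2,3$, the $(\alpha,\beta)$-coordinates of $y$ are $(\rho,0)$, $(1,\rho)$ and $(1-\rho,1-\rho)$. Since $\rho>0$, the claim is immediate unless $j=3$ and $\rho=1$. In that case $y=(\sigma_0+1)e$, so $h_3(y')<0$. Moreover, $\beta(y+c_u)$ equals $0$, $M$, $M-1$ and $0$ for the actions $(1,r)$, $(2,r)$, $(3,r)$ and $*$. Thus $\beta(y')\ge0$, and again $y'\in D_3$.

Hence $q$ is supported on $(j,0)$ and $(j,L)$. It follows that $y'=b_j+\sigma'e+\rho'e_j$, where

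$$\rho'=\rho-\varepsilon(M-\rho),\qquad\sigma'=\sigma+\varepsilon(\sigma-r)$$

for some $r\in[0,L]$. Then $|\sigma'-\sigma|\le\varepsilon(L+2)\le\kappa(\rho-\rho')$. For small $\varepsilon$, the pair $(\sigma',\rho')$ contradicts the minimality of $\rho$. $\square$

*Proof of Proposition 6.1(ii):* Suppose that $W$ contains

$$(k+\tfrac12)e=b_3+(k-\tfrac12)e+e_3.$$

The identities

$$b_3=b_2+e_2,\qquad b_2=b_1+e_1,\qquad b_1=b_3-e+e_3$$

let us apply Lemma 6.3 for $j=3,2,1$ in turn, for $k+1$ rounds. Use $\rho_1=0$ in every application but the last, and $\rho_1=1/2$ in the last.

The offset drops by one between rounds, and the errors total at most $3L\kappa\le1/4$. All offsets therefore lie in $[-3/4,L]$, as the lemma requires. We arrive at

$$\sigma e+\tfrac12e_1\in W,\qquad-\tfrac34\le\sigma\le-\tfrac14.$$

At this point $h_1=-1$ and $h_4=3\sigma+\frac12<0$. It lies in $D_4$, contradicting Lemma 6.2. $\square$

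### 6.3 From the Game to Error Probabilities

*Proof of Theorem 6.1:* List each $A_u$ as $c_{u,1},c_{u,2},c_{u,3}$, with a repetition where needed. Choose $C$ such that $|h_i(c_{u,l}+se)|\le C-1$ for all $i,u,l$ and all $s\in[0,L]$. Put

$$\eta=\min\Big\{\frac12,\frac{\gamma}{8C}\Big\},\qquad B=\frac{2C}{\eta}.$$

For $s\in[0,L]$ and a large constant $\lambda$, set

$$f_i(l|u)=\exp\{-\lambda[C+h_i(c_{u,l}+se)]\},\qquad i\le4,\ l\le3.$$

Call outcome $3+i$ the *flag* of $H_i$. Under $H_i$, give probability $e^{-\lambda B}$ to every outcome not yet assigned, except the flag of $H_i$, which receives the remaining mass. For large $\lambda$ all probabilities are positive. If $f$ is the model at $s=0$, then the model at $s$ is $f^t$ with $t=e^{3\lambda s}$.

By backward induction, deterministic policies suffice to attain $P_n$. Fix such a policy, and let $p_i$ be the likelihood of an outcome sequence under $H_i$. The optimal decision rule has error probability

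$$\frac1J\sum_{\text{sequences}}\Big(\sum_ip_i-\max_ip_i\Big).$$

Let $p^*$ be the maximum, over all sequences, of the second largest $p_i$. The error probability then lies between $p^*/J$ and $(J+3)^np^*$.

A sequence without flags is a play of the game started at $nse$. If it ends at $z$, then

$$-\log p_i=\lambda[nC+h_i(z)],\qquad i\le4. \tag{6.1}$$

*Half-integer $s$.* By Proposition 6.1(ii), for large $n$ every policy admits a sequence without flags for which $\mu(z)\le-\gamma n$. By (6.1), two of its likelihoods are at least $e^{-\lambda n(C-\gamma)}$. Hence

$$\overline{\mathcal E}\le\lambda(C-\gamma). \tag{6.2}$$

*Integer $s$.* Use the strategy of Proposition 6.1(i), treating every flag as outcome 1 when updating the position. The final position satisfies $\mu(z)\ge-O(1)$.

Suppose that a sequence has at most $\eta n$ flags. Each flag lowers $-\log p_i$, relative to (6.1), by at most $2C\lambda$. So at least three of the first four hypotheses satisfy

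$$-\log p_i\ge\lambda n(C-\gamma/4)-O(1).$$

Each hypothesis with $i>4$ satisfies $-\log p_i\ge\lambda Bn/2\ge\lambda Cn$.

Suppose instead that the sequence has more than $\eta n$ flags. At most one hypothesis owns more than half of them. Every other hypothesis satisfies $-\log p_i\ge\lambda B\eta n/2=\lambda Cn$.

Together these two cases give

$$\underline{\mathcal E}\ge\lambda(C-\gamma/4)-\log(J+3). \tag{6.3}$$

Take $\lambda$ so large that $\lambda\gamma/4>\log(J+3)$. Then (6.2) and (6.3) prove the first assertion, with $\mathcal E_0=\lambda(C-\gamma/2)$ and $t_i=e^{3\lambda i/2}$.

Finally, suppose that a tame function $\Psi$ satisfies $\underline{\mathcal E}\le\Psi\le\overline{\mathcal E}$. The map $(f,t)\mapsto f^t$ is rational and does not depend on $L$. Hence the sets

$$\{t>0:\ f^t\text{ is a model and }\Psi(f^t)>\mathcal E_0\}$$

form a single definable family, indexed by $(f,\mathcal E_0)$. For every $L$, some member has at least $L+1$ connected components. This contradicts uniform finiteness. $\square$

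*Remarks:*

1. All probabilities in these models are positive. The likelihood ratios of each model are therefore bounded, and Assumption C of [11] holds for every pair of hypotheses.

2. The smallest probability tends to zero as $L$ grows. The theorem concerns exact formulas valid for all models of the given size. It does not exclude approximations, or formulas for special families.

3. The open-loop exponent has a finite formula for every $J$ ([10], Theorem 1). The obstruction is thus caused by feedback.

## 7 Concluding Remarks

Finite formulas for the optimal rate extend from convex sets to finite unions of intervals on the line, and fail for polygonal sets in the plane. For the error exponent they exist with two hypotheses and fail with four or more. We do not know what happens with exactly three. Two further questions are whether the scalar formula can be put in a short explicit form, and whether Theorem 6.1 persists when all outcome probabilities are bounded below by a fixed positive constant.

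## References

[1] Agarwal, M. (2018). "Non-existence of certain kind of finite-letter mutual information characterization for a class of time-invariant Markoff channels," arXiv:1804.05977.

[2] Barles, G. and Souganidis, P.E. (1991). "Convergence of approximation schemes for fully nonlinear second order equations," *Asymptotic Anal.* **4**, pp. 271–283.

[3] Crandall, M.G., Evans, L.C. and Lions, P.-L. (1984). "Some properties of viscosity solutions of Hamilton–Jacobi equations," *Trans. Amer. Math. Soc.* **282**, pp. 487–502.

[4] Dafermos, C.M. (1972). "Polygonal approximations of solutions of the initial value problem for a conservation law," *J. Math. Anal. Appl.* **38**, pp. 33–41.

[5] van den Dries, L. (1998). *Tame Topology and O-minimal Structures,* Cambridge University Press, Cambridge.

[6] Gao, M., Ji, Z. and Liu, C. (2026). "Quantum behaviors are not semialgebraic," arXiv:2609.18865.

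[7] Karlsen, K.H. and Risebro, N.H. (2002). "A note on front tracking and the equivalence between viscosity solutions of Hamilton–Jacobi equations and entropy solutions of scalar conservation laws," *Nonlinear Anal.* **50**, pp. 455–469.

[8] Komiyama, J., Tsuchiya, T. and Honda, J. (2022). "Minimax optimal algorithms for fixed-budget best arm identification," arXiv:2206.04646.

[9] Li, C.T. (2021). "First-order theory of probabilistic independence and single-letter characterizations of capacity regions," arXiv:2108.07324.

[10] Nitinawarat, S., Atia, G. and Veeravalli, V.V. (2013). "Controlled sensing for multihypothesis testing," *IEEE Trans. Automat. Control* **58**, pp. 2451–2464.

[11] Shimkin, N. (1993). "Extremal large deviations in controlled i.i.d. processes with applications to hypothesis testing," *Adv. Appl. Prob.* **25**, pp. 875–894.

[12] Speissegger, P. (1999). "The Pfaffian closure of an o-minimal structure," *J. Reine Angew. Math.* **508**, pp. 189–211.

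[13] Tartar, L. (1993). "Some remarks on separately convex functions," in *Microstructure and Phase Transition,* IMA Vol. Math. Appl. 54, Springer, New York, pp. 191–204.

[14] Vieille, N. (1992). "Weak approachability," *Math. Oper. Res.* **17**, pp. 781–791.

[15] Wilkie, A.J. (1996). "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *J. Amer. Math. Soc.* **9**, pp. 1051–1094.

[16] "The capacity of a one-bit MIMO channel almost never has an exact expression: non-analyticity in the power" (2026), arXiv:2612.27133.
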